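# The Price of Non-Linear Scalarization in Multi-Objective Policy Gradient Is √M

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-Objective Reinforcement Learning (MORL) often maximizes a non-linear function $f$ of $M$ expected returns. Variance-reduced policy gradient methods find an $\varepsilon$-stationary policy with $O(\varepsilon^{-3})$ trajectories. The constant grows with the curvature $\beta$ of $f$, because these methods keep a precise estimate of the returns at all times. We show that this precision has to be paid for only once. For every Lipschitz, $\beta$-smooth scalarization, $\tilde O(\sqrt M\Delta\varepsilon^{-3}+\beta^2\varepsilon^{-2})$ trajectories suffice, where $\Delta$ is the initial gap. For large $\beta$ we prove a matching lower bound against all algorithms, including those that know the policy class and observe whole trajectories. Our method takes time exponential in $M$. This is unavoidable for black-box policies: with polynomially many policy evaluations, $\tilde\Omega(\beta^2\Delta\varepsilon^{-3})$ trajectories are necessary.

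## Introduction

An agent with several objectives commonly maximizes $F(\theta)=f(\mathbf J(\theta))$, where $\mathbf J(\theta)\in\mathbb R^M$ collects the expected returns of the policy $\pi_\theta$. The gradient of $F$ weights the objectives by $\nabla f(\mathbf J(\theta))$. When $f$ is non-linear, the agent must estimate its own returns to know which way to move, and the curvature of $f$ amplifies the estimation error.

Building on Bai, Agarwal, and Aggarwal (2022) and Zhang et al. (2021), Guidobene, Benedetti, and Arapovic (2025) gave the bound $\tilde O(M^3/\varepsilon^3)$ for stationary convergence. They also tried to measure the true exponents experimentally. General compositional methods reach the rate $\varepsilon^{-3}$ as well (Yuan, Lian, and Liu 2019; Zhang and Xiao 2022). In all these bounds the curvature multiplies the leading term. Wang, Fang, and Liu (2017) conjectured that composition makes stochastic optimization intrinsically harder.

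Recent work treats global optimality under additional structure, such as a concave $f$ with non-degenerate Fisher information (Ganesh and Aggarwal 2026) or a tabular generative model (Wang 2026). For stationarity, Paczolay et al. (2026) prove a single-objective $\varepsilon^{-3}$ lower bound in a model that hides states and actions. They note that it does not apply to observed trajectories. These results leave open how much data a non-linear scalarization really costs.

**Main results.**

- We introduce MO-HOS-PG, which finds an $\varepsilon$-stationary policy with $\tilde O(\sqrt M\Delta/\varepsilon^3+\beta^2/\varepsilon^2)$ trajectories (Theorem 1). The leading term does not depend on the curvature. In the scaling of Guidobene et al., it improves $M^3/\varepsilon^3$ to $M^{5/2}/\varepsilon^3$.
- Both terms are necessary, up to logarithms, when $\beta\ge M^{5/2}$ and $M\gtrsim\log(1/\varepsilon)$ (Theorem 2). The bound holds in an MDP with a known policy class and unconstrained parameters. The factor $\sqrt M$ is needed even for a concave, monotone $f$.
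- Algorithms that evaluate the policy polynomially often need $\tilde\Omega(\beta^2\Delta/\varepsilon^3)$ trajectories (Theorem 3). The rate $M^3/\varepsilon^3$ is therefore optimal among such algorithms, although it is not statistically optimal.
- For non-smooth concave scalarizations, such as max-min fairness, the exponent of $1/\varepsilon$ drops to $4$ (Corollary 1). The prox-linear bound of Zhang and Xiao (2022) has exponent $5$.

## Problem Formulation

**Problem Setting**

We consider an unknown MDP with arbitrary state and action spaces and episodes of at most $H$ steps. A trajectory $\tau$ has total reward $R(\tau)\in\mathbb R^M$. For $\theta\in\mathbb R^d$, let $\mathbf J(\theta)=\mathbb E_{\pi_\theta}R(\tau)$ and $F=f\circ\mathbf J$. Discounted problems reduce to this setting by truncation at a logarithmic horizon.

**Problem Goal**

An algorithm is given $f$, the policy class, a point $\theta_0$, an accuracy $\varepsilon\le1$, and a bound $\Delta\in[\varepsilon,2]$ on $\sup F-F(\theta_0)$. It plays at most $N$ episodes, acting in any way, and sees all states, actions and rewards. It must return $\theta_{out}$ with
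$$\mathbb E\|\nabla F(\theta_{out})\|\le\varepsilon .$$
The notation $\tilde O$ hides logarithms and polynomial factors in $H$ and in the constants $G,S$ below. It hides no dependence on $d$ or on the state-action space.

**Assumptions**

**Assumption 1.** $R(\tau)\in\Omega:=[-1,1]^M$ for every trajectory.

**Assumption 2.** The log-density $\log\pi_\theta(a|s)$ is $C^2$ in $\theta$, with $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le S$.

**Assumption 3.** For some $\beta\ge1$ and all $x,y\in\Omega$,
$$\|\nabla f(x)\|_1\le1,\qquad\|\nabla f(x)-\nabla f(y)\|_1\le\beta\|x-y\|_\infty .$$

Guidobene et al. assume instead that each partial derivative of the scalarization is bounded by $C_f$ and is $L_f$-Lipschitz in $\ell_2$. We call this the *coordinate scaling*. Dividing such a function by $C_fM$ gives Assumption 3 with $\beta=\max\{1,L_f\sqrt M/C_f\}$. It also divides $\varepsilon$ and $\Delta$ by $C_fM$.

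## Multi-Objective Hierarchical Offset Search Policy Gradient

The error of an estimate of $\mathbf J$ has only $M$ coordinates, and it changes slowly. Our method guesses this error, simulates the ascent for every guess off-policy, and follows the guesses that make progress. It measures the error precisely only when progress stops.

### Importance Sampling

For the upper bounds we rescale $\theta$ so that $HG+\sqrt{HS}\le1/2$. This changes $\varepsilon$ by a factor hidden in $\tilde O$. For a matrix $A\in\mathbb R^{M\times d}$, let $\|A\|$ be the largest Euclidean norm of a row. For $\tau\sim\pi_{\bar\theta}$, put
$$\Phi_\tau(\theta)=R(\tau)\prod_t\frac{\pi_\theta(a_t|s_t)}{\pi_{\bar\theta}(a_t|s_t)} .$$

**Lemma 1.** We have $\mathbb E\Phi_\tau=\mathbf J$. On the unit ball around $\bar\theta$, every coordinate of $\Phi_\tau$ has gradient and Hessian of norm at most $1$. Hence the same holds for $\mathbf J$ everywhere, $\|\nabla F\|\le1$, and $\nabla F$ is $2\beta$-Lipschitz.

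*Proof.* Unbiasedness is a change of measure. On the ball, the product is at most $\sqrt e$. Its gradient is at most $\sqrt e\,HG$, and its Hessian is at most $\sqrt e\,(H^2G^2+HS)$. The rest follows from the chain rule. □

### Estimators

The method carries triples $(\theta,y,A)$, where $y$ estimates $\mathbf J(\theta)$ and $A$ estimates $\nabla\mathbf J(\theta)$. Let $\bar\Phi$ be the mean of $\Phi_\tau$ over a batch. We move the estimates to a point $\theta'$ by
$$\begin{aligned}y(\theta')&=y+A(\theta'-\theta)+\big[\bar\Phi(\theta')-\bar\Phi(\theta)-\nabla\bar\Phi(\theta)(\theta'-\theta)\big],\\A(\theta')&=A+\big[\nabla\bar\Phi(\theta')-\nabla\bar\Phi(\theta)\big].\end{aligned}\tag{1}$$
The second line is the recursive estimator of Nguyen et al. (2017). The first uses the first-order correction of Zhang and Xiao (2022).

### Algorithms

**Parameters.** Let $n=2^{l_0}\in[2M^{1/4},4M^{1/4})$, and set
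$$l_1=\max\{l_0,\lceil\log_2\beta\rceil\},\quad L=l_1+\lceil\log_2(8/\varepsilon)\rceil,\quad\alpha=\frac{\varepsilon}{128Ln},\quad\alpha_0=\frac{\alpha}{L+2},$$
$$E=\lfloor8\Delta/\varepsilon\rfloor+1,\quad\zeta=\frac{\varepsilon}{2^{L+5}E},\quad\iota=8\ln\frac{2M}\zeta,\quad B=\lceil\iota/\alpha_0^2\rceil .$$
At depth $l$ we use
$$r_l=2^{-l},\qquad\delta_l=\alpha nr_l,\qquad B_l=\lceil Br_l\rceil,\qquad\eta_l=2\sqrt{M\iota B}/r_l .$$

**The tree.** The guesses form a tree of depth $L$. Each node $\nu$ has an offset $z_\nu\in\mathbb R^M$, and the root has offset $0$. If $l_0<l\le l_1$, a node $\nu$ of depth $l-1$ has $9^M$ children, with offsets $z_\nu+\delta_l\{-4,\dots,4\}^M$. Every other internal node has one child, with the same offset.

---

**Algorithm 1: Run$(\nu,\theta,y,A)$**

If $\nu$ is a leaf, let $g=A^\top\nabla f(\mathbf{Proj}_\Omega(y+z_\nu))$. Return $\theta+r_Lg/\|g\|$, or $\theta$ if $g=0$.

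Otherwise let $l$ be the depth of the children of $\nu$. Do the following twice, then return $\theta$.

1. For every child $\mu$, compute $\theta_\mu=\mathrm{Run}(\mu,\theta,y,A)$.
2. With a fresh batch of size $B_l$ in (1), compute $\hat v(\mu)=f(\mathbf{Proj}_\Omega(y(\theta_\mu)+z_\nu))$ for every child.
3. Multiply the weight of each child $\mu$ by $e^{\eta_l\hat v(\mu)}$. Draw a child $\mu$ in proportion to the new weights.
4. With another fresh batch of size $B_l$, replace $(\theta,y,A)$ by $(\theta_\mu,y(\theta_\mu),A(\theta_\mu))$. We call this a *hop* of depth $l$.

---

**Schedule.** All nodes of the same depth run in lockstep and **share their batches**. The root call occupies the time interval $[0,1)$, and the two repetitions in a call occupy the two halves of its interval. A *round* of depth $l$ is a dyadic interval of length $r_l$. In it, every node of depth $l$ is called once and moves by at most $r_l$. All points therefore stay within distance $1$ of the start.

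For $l_0\le l\le l_1$, a *window* of depth $l$ is a dyadic interval of length $nr_l$. It consists of $n$ rounds of depth $l$, and it is itself a round of depth $l-l_0$. The weights of the depth-$l$ nodes are reset to $1$ when such a window starts, and they persist otherwise.

**Marks.** At each time we mark one root-to-leaf path. The root is marked, and so is the only child of a marked node.

Let $W$ be a window of depth $l\in(l_0,l_1]$, and let $(\theta_W,y_W,A_W)$ be the input of the marked call whose round is $W$. Estimate $\mathbf J(\theta_W)$ by the mean $\tilde J_W$ of $\lceil4\iota/\delta_l^2\rceil$ fresh on-policy returns. Among the children of the marked node of depth $l-1$, mark throughout $W$ one whose offset is $\ell_\infty$-nearest to $\tilde J_W-y_W$.

Run never uses the marks. To find the marked path at one time, we need only $l_1-l_0$ of these estimates, taken in order of depth.

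---

**Algorithm 2: MO-HOS-PG**

Set $\bar\theta=\theta_0$. Repeat for at most $E$ epochs, and return $\bar\theta$ if the epochs run out.

1. From $B$ trajectories of $\pi_{\bar\theta}$, set $y=\bar\Phi(\bar\theta)$ and $A=\nabla\bar\Phi(\bar\theta)$.
2. Compute $\theta^+=\mathrm{Run}(\text{root},\bar\theta,y,A)$, drawing all batches from $\pi_{\bar\theta}$.
3. Let $y^+$ be the mean of $B$ returns of $\pi_{\theta^+}$.
4. If $f(y^+)\ge f(y)+\varepsilon/4$, set $\bar\theta=\theta^+$ and start the next epoch.
5. Otherwise draw a uniformly random round of depth $L$ and find its marked leaf. Return the point at which that leaf was called in that round.

---

The running time is $\beta^{O(M)}$ times a polynomial. The weights are those of Hedge (Freund and Schapire 1997). Running Hedge on a hierarchy of nets is related to algorithmic chaining (Cesa-Bianchi et al. 2017).

## Analysis and Sample Efficiency of MO-HOS-PG

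### Bounding the Error

In each epoch, the next two lemmas hold on an event of probability at least $1-2^{L+3}\zeta$.

**Lemma 2.** Let $l_0\le l\le l_1$. Consider a marked call of depth at least $l$ with input $(\theta,y,A)$, and let $z$ be the offset of the marked node of depth $l$ at that time. Then
$$\|A-\nabla\mathbf J(\theta)\|\le\alpha-\alpha_0,\qquad\|y+z-\mathbf J(\theta)\|_\infty\le2\delta_l .$$

**Lemma 3.** Let $\theta^1,\dots,\theta^{2^L}$ be the input points of the marked leaf calls. Then
$$F(\theta^+)-F(\bar\theta)\ge2^{-L}\sum_t\|\nabla F(\theta^t)\|-\varepsilon/4 .$$

Each depth loses progress in two ways. Keeping an offset for $n$ rounds loses $O(\alpha n)$, because the error drifts. Learning which of the $9^M$ offsets works loses $O(\alpha\sqrt M/n)$. These balance at $n\approx M^{1/4}$, so an epoch needs about $\alpha^{-2}\approx\sqrt M/\varepsilon^2$ trajectories.

### Stationary Convergence

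**Theorem 1.** Under Assumptions 1–3, Algorithm 2 achieves $\mathbb E\|\nabla F(\theta_{out})\|\le\varepsilon$ with
$$N=\tilde O\!\left(\frac{\sqrt M\,\Delta}{\varepsilon^3}+\frac{\beta^2}{\varepsilon^2}\right).$$
In the coordinate scaling, this is $\tilde O(C_f^2M^{5/2}\Delta/\varepsilon^3+L_f^2M^3/\varepsilon^2)$.

Without smoothness, the usual stationarity measure is the distance to the proximal point $p(\theta)=\arg\max_x\{F(x)-\|x-\theta\|^2\}$.

**Corollary 1.** Let Assumptions 1 and 2 hold. Let $f$ be concave and $1$-Lipschitz in $\ell_\infty$, and let $\varepsilon\le M^{-1/4}$. Then $\tilde O(\sqrt M\Delta/\varepsilon^3+\varepsilon^{-4})$ trajectories suffice for $\mathbb E\|p(\theta_{out})-\theta_{out}\|\le3\varepsilon$.

### Lower Bounds

Below, $c$ and $C$ denote small and large absolute constants. The hard instances have $G=S=1$ and $H\le\log_2(1/\varepsilon)+3$. On them, the factors hidden in Theorem 1 are logarithmic.

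**Theorem 2.** Let $\varepsilon\le c$, $\ell=\log_2(1/\varepsilon)$, $M\ge C\ell$ and $\beta\ge M^{5/2}$. Every algorithm that achieves $\mathbb E\|\nabla F(\theta_{out})\|\le\varepsilon$ on all instances satisfying Assumptions 1–3 needs
$$N\ge c\left(\frac{\sqrt M\,\Delta}{\ell^{9}\varepsilon^3}+\frac{\beta^2}{\varepsilon^2}\right).$$
If $\varepsilon\le M^{-4}$ and $\Delta\ge C\ell^3\varepsilon$, the first term is needed even when $f$ is concave and nondecreasing in every objective.

The hard instance is a chain of about $\Delta/\varepsilon$ links, each holding a secret of $\Theta(M)$ bits. A secret can be learned in two ways:

- by measuring the returns to accuracy $\varepsilon r$, at cost $(\varepsilon r)^{-2}$;
- by finding one ridge among $e^{\Theta(M)}$ candidates that begin at scale $r$, at cost $Mr^2/\varepsilon^2$.

For $r=M^{-1/4}$, both costs equal $\sqrt M/\varepsilon^2$.

Now suppose the policy class is a black box. A *query* at $(\theta,s,a)$ returns $\log\pi_\theta(a|s)$ and its first two derivatives. Drawing an action from $\pi_\theta(\cdot|s)$ also counts as a query.

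**Theorem 3.** Let $\ell=\log_2(Q/\varepsilon)$ with $Q\ge2$. Let $M\ge C\ell$, $\beta\le1/\varepsilon$ and $\Delta\ge C\ell^7\varepsilon$. Every algorithm that achieves $\mathbb E\|\nabla F(\theta_{out})\|\le\varepsilon$ on all instances with at most $Q$ queries needs
$$N\ge\frac{c\,\beta^2\Delta}{\ell^{C}\varepsilon^3}.$$
In the coordinate scaling with $C_f=L_f=1$, the bound is $M^3\Delta/\varepsilon^3$ up to powers of $\log(QM/\varepsilon)$.

Theorem 3 is tight. Keep $L$ in Algorithm 2, remove the branching by setting $l_1=l_0$, and take $\alpha=\varepsilon/(48\beta)$. The proof of Theorem 1 then gives $\tilde O(\beta^2\Delta/\varepsilon^3)$ trajectories in polynomial time.

## Conclusion

In the worst case over scalarizations, the leading term of the sample complexity of stationary convergence is $\sqrt M\Delta/\varepsilon^3$, up to logarithms. Curvature adds a one-time statistical cost. It multiplies the leading term when the number of policy evaluations is limited.

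Our lower bounds use a logarithmic horizon and continuous actions, and Theorem 2 needs $\beta\ge M^{5/2}$. We do not determine the statistical complexity for smaller curvature, which includes the coordinate scaling with $L_f=O(1)$.

# Appendix

## A Auxiliary Lemmas

A centered variable $X$ is *$\sigma$-subgaussian* if $\mathbb Ee^{sX}\le e^{s^2\sigma^2/2}$ for all real $s$. We use two standard inequalities.

- **Pinelis (1994).** With probability at least $1-\zeta$, the mean of $m$ i.i.d. Euclidean vectors of norm at most $b$ is within $b\sqrt{8\ln(2/\zeta)/m}$ of its expectation. For $M$ such means at once, the bound is $b\sqrt{\iota/m}$.
- **McDiarmid (1989).** Suppose a function of $m$ independent variables changes by at most $b$ when one variable changes. After centering, it is $(b\sqrt m/2)$-subgaussian.

**Lemma A.1.** Consider $K$ experts and $n$ rounds. The values $v_t(\mu)$ are determined by the past. Given the past, each $\hat v_t(\mu)-v_t(\mu)$ is $\sigma$-subgaussian, with arbitrary dependence across $\mu$. Let $b\ge\ln(2K/\zeta)$ and $\eta=\sqrt{b/n}/\sigma$. Draw $\mu_t$ from $p_t\propto\exp(\eta\sum_{s\le t}\hat v_s)$. With probability at least $1-\zeta$,
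$$\max_\mu\sum_tv_t(\mu)-\sum_tv_t(\mu_t)\le3\sigma\sqrt{nb}.$$

*Proof.* Let $Z_t=\sum_\mu p_{t-1}(\mu)e^{\eta\hat v_t(\mu)}$. Averaging first over $\mu_t$ gives
$$\mathbb E\big[Z_te^{-\eta v_t(\mu_t)}\mid\text{past}\big]=\sum_\mu p_{t-1}(\mu)\,\mathbb E\big[e^{\eta(\hat v_t-v_t)(\mu)}\mid\text{past}\big]\le e^{\eta^2\sigma^2/2}.$$
Since $n\eta^2\sigma^2=b$, Markov's inequality gives, with probability at least $1-\zeta/2$,
$$\sum_t\ln Z_t\le\eta\sum_tv_t(\mu_t)+b/2+\ln(2/\zeta).$$
By telescoping, $\sum_t\ln Z_t\ge\eta\sum_t\hat v_t(\mu)-\ln K$ for every $\mu$. Markov's inequality and a union bound give $\eta\sum_t(v_t-\hat v_t)(\mu)\le3b/2$ for all $\mu$, with probability at least $1-\zeta/2$. Together these bound the regret by $3b/\eta$. □

## B Stationary Convergence

### B.1 The Good Event

The marks do not affect Run. For the analysis we may therefore draw every $\tilde J_W$ at the start of its window, without changing the law of the output. Each mark is then fixed before the batches of its window are drawn.

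We require the following in each epoch.

1. The estimates $y,A,y^+$ of Algorithm 2 have error at most $\alpha_0$.
2. In every depth-$l$ hop made by a marked node, the two brackets in (1) are within $\alpha_0r_l$ and $\alpha_0$ of their respective means.
3. Every $\tilde J_W$ of depth $l$ has error at most $\delta_l/2$.
4. In every window of depth $l\in(l_0,l_1]$, the conclusion of Lemma A.1 holds for the children of the marked node of depth $l-1$. Here $v(\mu)$ is the conditional mean of $\hat v(\mu)$, $b=M\iota$, and $\sigma=r_l/(2\sqrt{nB})$.

Items 1–3 follow from Pinelis' inequality. In item 2, a single sample of the two brackets is bounded by $r_l^2/2$ and $r_l$, and the batch is drawn after the endpoint is chosen.

For item 4, note that $f\circ\mathbf{Proj}_\Omega$ is $1$-Lipschitz in $\ell_\infty$. Changing one trajectory changes $\hat v(\mu)$ by at most $r_l^2/B_l$. McDiarmid's inequality gives the parameter $r_l^2/(2\sqrt{B_l})$, which is at most $\sigma$ because $r_l\le1/n$. Also $M\iota\ge\ln(2\cdot9^M/\zeta)$, and $\eta_l$ is the rate required by the lemma.

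There are at most $2^{L+3}$ requirements, and each fails with probability at most $\zeta$.

### B.2 Proof of Lemma 2

A child's input is either the input of its parent or the result of one hop from it. So the input of a marked call arises from the initial triple by hops of marked nodes, at most one of each depth. Its Jacobian error is at most $(L+1)\alpha_0=\alpha-\alpha_0$.

Write $e=\mathbf J(\theta)-y$. By (1), each such hop of depth $j$ changes $e$ by at most $(\alpha-\alpha_0)r_j+\alpha_0r_j=\alpha r_j$.

Let $W$ be a window of depth $l$, and let $e_W$ be the error of the input of the marked call whose round is $W$. The input of any marked call inside $W$ is reached from there by hops of distinct depths greater than $l-l_0$. Hence its error satisfies
$$\|e-e_W\|_\infty\le\alpha r_{l-l_0}=\delta_l.\tag{2}$$

We claim that the depth-$l$ offset $z_W$ marked on $W$ satisfies $\|z_W-e_W\|_\infty\le\delta_l$. For $l=l_0$, this holds because $z_W=0$ and $\delta_{l_0}=\alpha$.

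For $l>l_0$, let $W'\supset W$ be the window of depth $l-1$. Induction and (2) give $\|z_{W'}-e_W\|_\infty\le2\delta_{l-1}=4\delta_l$. The vector $\tilde J_W-y_W$ is within $\delta_l/2$ of $e_W$, so it is within $4.5\delta_l$ of $z_{W'}$. The nearest child offset is therefore within $\delta_l/2$ of it, which proves the claim. The claim and (2) give the lemma. □

### B.3 Proof of Lemma 3

Let $\mathcal G_l$ be the sum of $F(\text{output})-F(\text{input})$ over the marked calls of depth $l$. Then $\mathcal G_0=F(\theta^+)-F(\bar\theta)$. At depths without branching, $\mathcal G_{l-1}=\mathcal G_l$.

Let $l_0<l\le l_1$, and consider a round of depth $l$ with marked parent $\nu$. For any child $\mu$, the difference $y(\theta_\mu)+z_\nu-\mathbf J(\theta_\mu)$ is the sum of three terms:

- $y+z_\nu-\mathbf J(\theta)$, of norm at most $4\delta_l$ by Lemma 2;
- $(A-\nabla\mathbf J(\theta))(\theta_\mu-\theta)$, of norm at most $(\alpha-\alpha_0)r_l$;
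- the sampling error of the Taylor remainder, of expected norm at most $\frac12r_l^2\sqrt{2\ln(2M)/B_l}\le\alpha_0r_l$.

Thus $|v(\mu)-F(\theta_\mu)|\le5\delta_l$ for every child.

The regret in a window is at most $\frac32r_l\sqrt{M\iota/B}\le\frac32r_l\alpha\sqrt M\le n\delta_l$, since $n^2\ge4\sqrt M$. The marked child is fixed throughout the window. Summing over the $n$ rounds of the window gives
$$\sum\big[F(\theta_{\text{marked child}})-F(\theta_{\text{drawn child}})\big]\le11n\delta_l .$$
There are $1/(nr_l)$ windows, and the left sides add up to $\mathcal G_l-\mathcal G_{l-1}$. So $\mathcal G_{l-1}\ge\mathcal G_l-11\alpha n$.

At a marked leaf, Lemma 2 gives $\|g-\nabla F(\theta)\|\le\alpha+2\beta\delta_{l_1}$. By Lemma 1, the normalized step gains at least
$$r_L\big(\|\nabla F(\theta)\|-2\alpha-4\beta\delta_{l_1}-\beta r_L\big).$$
We have $\beta\delta_{l_1}\le\alpha n$ and $\beta r_L\le\varepsilon/8$. The total loss over the leaves and all depths is therefore at most $16L\alpha n+\varepsilon/8=\varepsilon/4$. □

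### B.4 Proof of Theorem 1

With probability at least $1-\varepsilon/4$, the good event holds in all epochs. In that case every accepted epoch increases $F$ by at least $\varepsilon/4-2\alpha\ge\varepsilon/8$, so some epoch is rejected. In the rejected epoch $F(\theta^+)-F(\bar\theta)\le\varepsilon/2$, and Lemma 3 gives
$$2^{-L}\sum_t\|\nabla F(\theta^t)\|\le3\varepsilon/4 .$$
The output is a uniformly chosen $\theta^t$. Since $\|\nabla F\|\le1$ everywhere, $\mathbb E\|\nabla F(\theta_{out})\|\le\varepsilon$.

Because batches are shared, an epoch uses
$$2B+\sum_{l=1}^L2^{l+1}B_l=O(LB+2^L)=\tilde O(\sqrt M/\varepsilon^2+\beta/\varepsilon)$$
trajectories. There are $O(\Delta/\varepsilon)$ epochs, and $\Delta\le2$. Step 5 runs once and uses $\sum_{l_0<l\le l_1}\lceil4\iota/\delta_l^2\rceil=\tilde O(\beta^2/\varepsilon^2)$ trajectories. □

### B.5 Proof of Corollary 1

Take $l_1=L=\lceil\log_2(8/\varepsilon)\rceil$ and $r=r_L$. Let each leaf take a step $v$ maximizing $f(\mathbf{Proj}_\Omega(y+z_\nu+Av))$ over $\|v\|\le r$. At a marked leaf, this model is within $2\delta_L+\alpha r+r^2/2$ of $F(\theta+v)$. Define
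$$s(\theta)=r^{-1}\max_{\|v\|\le r}\big(F(\theta+v)-F(\theta)\big)\in[0,1].$$
The leaf gains at least $r(s(\theta)-4\alpha n-2\alpha-r)$. The arguments of B.3 and B.4 now give $\mathbb E\,s(\theta_{out})\le\varepsilon$, and step 5 costs $\tilde O(\varepsilon^{-4})$.

The function $f$ is an infimum of affine functions whose slopes have $\ell_1$-norm at most $1$. Hence $F-\frac12\|\cdot\|^2$ is concave, and $\phi(x)=F(x)-\|x-\theta\|^2$ is $1$-strongly concave. With $D=\|p(\theta)-\theta\|$, we get $\phi(p(\theta))-\phi(\theta)\ge D^2/2$. If $D>r$, concavity along the segment gives $s(\theta)\ge D/2$. So $D\le r+2s(\theta)$ in all cases. □

## C A Hard Landscape

From here on, the notation is independent of the algorithm's. The construction adapts the two-sided chain of Carmon et al. (2020), which Arjevani et al. (2023) extended to stochastic oracles. Returns are bounded, so minima and saddle points must be hidden along with maxima. As in Hollender and Zampetakis (2023), we use a periodic function.

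### C.1 Locks

Fix smooth nondecreasing functions $\sigma,\chi:\mathbb R\to[0,1]$. The function $\sigma$ is $0$ up to $0$ and $1$ from $1$ on. The function $\chi$ is $0$ up to $\cos(\pi/16)$ and $1$ from $\cos(\pi/32)$ on. For $w\in\mathbb R^k$, in any dimension $k$, define
$$g(w)=\frac1k\sum_j\cos w_j,\qquad q(w)=\Big(\frac1k\sum_j\sin^2w_j\Big)^{1/2},\qquad a^\pm(w)=\frac1k\sum_j\chi(\pm\cos w_j),$$
$$s^\pm=\sigma(8a^\pm-2),\qquad D=\sigma(8a^++8a^--6).$$
For $w'\in\mathbb R^{k'}$, let
$$\Lambda(w,w')=s^+(w)\,(g(w')+1)+s^-(w)\,(g(w')-1),\qquad V(w)=\Lambda(w,w).$$
Note that $|\Lambda|\le2$. Call $w$ *live* if $\max\{a^+(w),a^-(w)\}>1/4$. Let $\mathbb A$ be the set of the $16$ multiples of $\pi/8$ modulo $2\pi$.

**Lemma C.1.**

(a) If $w$ is not live, then $s^\pm$ and $D$ vanish at $w$ with all their derivatives.

(b) For fixed $w$ and uniform $\varphi\in\mathbb A^k$, the vector $w-\varphi$ is live with probability at most $2e^{-k/15}$.

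(c) There are $U=\lfloor e^{k/30}\rfloor$ words $\psi^1,\dots,\psi^U\in\mathbb A^k$ such that, for every $w$, at most $180$ of the vectors $w-\psi^u$ are live.

(d) If $q(w)\le1/30$, then $D(w)=1$.

(e) $\Lambda$ is nondecreasing in every $\cos w_j$ and $\cos w'_j$. If $D(w)>0$, its slope in each $\cos w'_j$ is at least $1/k'$.

(f) Let $w=\sqrt k\,x/r-\varphi$. As functions of $x$, the maps $g,s^\pm,D$ have gradients $O(1/r)$ and Hessians $O(1/r^2)$. A function whose slope in each $\cos w_j$ is at least $r/k$ has $x$-gradient of norm at least $q(w)$.

*Proof.* (a) All derivatives of $\sigma$ vanish on $(-\infty,0]$.

(b) Let $\hat w$ be the coordinatewise rounding of $w$ to $\mathbb A^k$. If $w-\varphi$ is live, then $\varphi$ agrees with $\hat w$, or with $\hat w+\pi\mathbf 1$, in more than $k/4$ places. By Hoeffding's inequality, each of these events has probability at most $e^{-2k(3/16)^2}\le e^{-k/15}$.

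(c) Draw the words independently. The probability that $90$ of them each agree with a given word in more than $k/4$ places is at most $(Ue^{-k/15})^{90}\le e^{-3k}<16^{-k}$. Take a union bound over $\mathbb A^k$.

(d) The fraction of coordinates with $|\sin w_j|>\sin(\pi/32)$ is at most $q^2/\sin^2(\pi/32)<1/8$. So $a^++a^-\ge7/8$.

(e) Monotonicity follows from $g-1\le0\le g+1$. If $D>0$, one of $a^\pm$ exceeds $3/8$, so $s^++s^-\ge1$.

(f) The functions $g,a^\pm$ have gradient entries $O(1/(r\sqrt k))$ and diagonal Hessians with entries $O(1/r^2)$. Both claims follow from the chain rule. □

### C.2 The Chain

Let $T=2^h-1$ with $1\le h\le\ell$. Let $r=2^{-m}$ and $r_l=2^lr$. The parameter $\theta$ consists of blocks $x_0,\dots,x_m\in\mathbb R^k$ and $y_1,\dots,y_T\in\mathbb R^{k'}$.

Given a link $i\in[T]$ and keys $\psi\in\mathbb A^k$, $\varphi\in\mathbb A^{k'}$, put $w_l=\sqrt k\,x_l/r_l-\psi$ and $v=\sqrt{k'}\,y_i-\varphi$. Define the *ridge*
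$$N_i^{\psi,\varphi}=\sum_{l<m}r_{l+1}\Lambda(w_l,w_{l+1})+\Lambda(w_m,v).$$
The term with first argument $w_l$ has value $O(r_l)$, gradient $O(1)$ and Hessian $O(1/r_l)$.

Each link $i$ has true keys $(\psi_i,\varphi_i)$. Write
$$v_i=\sqrt{k'}\,y_i-\varphi_i,\qquad P_i=r\,g(\sqrt k\,x_0/r-\psi_i)+N_i^{\psi_i,\varphi_i}.$$
Then $|P_i|\le7$, and the gradient of $P_i$ in each block is $O(1)$.

Let $W\in[-\pi,\pi]^{k'}$ have independent coordinates with density proportional to $\exp(\rho^{-2}\cos t)$. Then $\mathbb E\|W\|/\sqrt{k'}=O(\rho)$. Put
$$p_j=\mathbb E\,D(v_j+W),\qquad\bar V_j=\mathbb E\,V(v_j+W).$$
By Lemma C.1(f), these functions and their $y_j$-gradients are within $O(\rho)$ of those of $D(v_j)$ and $V(v_j)$.

Consider a binary search that starts from $(lo,hi)=(0,T+1)$. While $hi-lo>1$, it tests the midpoint $j$. With probability $p_j$ the test passes and $lo$ becomes $j$. Otherwise $hi$ becomes $j$. Let $\omega_i$ be the probability of ending with $hi=i$. Define
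$$\mathcal F=\Gamma\sum_{j\le T}\bar V_j+\sum_{i\le T}\omega_iP_i+\mathcal R(p_1,\dots,p_T),\tag{3}$$
where $\mathcal R$ is any smooth function with values in $[-1,0]$ and partial derivatives bounded by $2$. For $\Gamma\ge1$, the oscillation of $\mathcal F$ is at most $19\Gamma T$.

**Lemma C.2.** There are absolute constants $\Gamma$ and $c_0$ such that, for $\rho=c_0/\ell$, the inequality $\|\nabla\mathcal F\|\le1/100$ implies that $v_T$ is live.

*Proof.* Each link is tested at most once. So $\sum_i\omega_iP_i$ is affine in each $p_j$, with slope $O(1)$. Therefore
$$\nabla_{y_j}\mathcal F=\Gamma\nabla_{y_j}V(v_j)+\omega_j\nabla_{y_j}P_j+O(\|\nabla p_j\|)+O(\Gamma\rho).\tag{4}$$

Suppose $D(v_j)>0$. By Lemma C.1(e,f), $\|\nabla_{y_j}V(v_j)\|\ge q(v_j)$. Then (4) gives $q(v_j)\le O(1/\Gamma)+O(\rho)\le1/30$, so $D(v_j)=1$.

Thus every $D(v_j)$ equals $0$ or $1$. These are the extreme values of $D$, so its gradient vanishes there. Hence $\|\nabla p_j\|=O(\rho)$ for all $j$.

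Assume now that $v_T$ is not live, so that $D(v_T)=0$. The search with the exact answers $D(v_j)$ ends at some $i\le T$ with $D(v_i)=0$. It follows that $\omega_i\ge1-O(h\rho)$.

Let $\Psi=P_i+\Gamma V(v_i)$. In each of the blocks $x_0,\dots,x_m,y_i$, the gradients of $\Psi$ and $\mathcal F$ differ by $O((h+\Gamma)\rho)$. For small $c_0$, each of these block gradients of $\Psi$ has norm at most $1/30$.

Define $w_0,\dots,w_m$ with the key $\psi_i$. Every term of $\Psi$ is nondecreasing in the cosines of $w_0,\dots,w_m,v_i$. The slope of $\Psi$ in the cosines of $w_0$ is at least $r/k$. So $q(w_0)\le1/30$, and $D(w_0)=1$. The slope in the cosines of $w_1$ is then at least $r_1/k$, so $D(w_1)=1$. Continuing gives $D(w_m)=1$ and finally $D(v_i)=1$, a contradiction. □

## D Proof of Theorem 2

Write $\mathbf e(t)=(\cos t,\sin t)$. A policy that *plays a sign with mean* $t(\theta)$ chooses $\pm1$ with probabilities $(1\pm t)/2$. If $t$ and its first two derivatives have norm at most $1/2$, the first two derivatives of the log-probabilities have norm at most $2$.

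### D.1 The Additive Term

Let $1/r$ be an integer. Using polar coordinates and a radial cutoff, choose a smooth map $\Xi:\mathbb R^2\to\mathbb R^2$ with $\Xi(\mathbf e(t))=\mathbf e(t/r)$ and with $j$-th derivatives $O(r^{-j})$ for $j\le2$. Let $\mathrm{sat}:\mathbb R^2\to\mathbb R^2$ be a fixed smooth, compactly supported map that is the identity on the unit disc. Then
$$f_r(X,K)=r\,\langle\Xi(X),\mathrm{sat}(K/r)\rangle$$
has gradient $O(1)$ and Hessian $O(1/r)$. For $\|K\|\le r$, we have $f_r(\mathbf e(t),K)=\langle\mathbf e(t/r),K\rangle$.

Take $d=1$ and $1/r=\lceil\beta\rceil$. The policy plays two signs with mean vector $\mathbf e(\theta)/4$, which are paid to two objectives $X$. The environment draws two independent signs with mean vector $\lambda r\,\mathbf e(\varphi)$, which are paid to two objectives $K$. The phase $\varphi\in\{0,\pi/2\}$ is unknown.

Use the scalarization $cf_r(4X,K)$, which satisfies Assumption 3, and take $\lambda=8\varepsilon/c$. Then $F(\theta)=8\varepsilon r\cos(\theta/r-\varphi)$, whose oscillation is at most $\Delta$.

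At every $\theta$, the two possible values of $|F'|$ add up to at least $8\varepsilon$. One episode carries Kullback–Leibler divergence $O(\varepsilon^2/\beta^2)$. If $N$ is a small multiple of $\beta^2/\varepsilon^2$, Pinsker's inequality puts the two output laws within total variation $1/2$. The two expected errors then add up to at least $4\varepsilon$, so the algorithm fails on one instance.

If $\varepsilon>M^{-4}$ or $\Delta<C\ell^3\varepsilon$, the additive term dominates the bound in Theorem 2, because $\beta^2\ge M^5$. We now exclude these two cases.

### D.2 The MDP

Set
$$k=\lfloor M/9\rfloor,\qquad k'=\lceil C_1\ell\rceil,\qquad\kappa=k'/\rho^2=\Theta(\ell^3),\qquad\lambda=4800\kappa\varepsilon .$$
Since $\varepsilon\le\min\{c,M^{-4}\}$, we have $\lambda\le1/(4k^3)$. Take $r=2^{-m}\in[k^{-1/4},2k^{-1/4})$ and $b=r^2/(4k^2)$. Let $T$ be the largest number of the form $2^h-1$ with $\lambda\Gamma T\le\Delta/8$.

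The words $\psi^u$ of Lemma C.1(c) are public, and so are tables $\phi_i:[U]\to\mathbb A^{k'}$. Link $i$ has a secret $u_i\in[U]$. Its true keys are $\psi_i=\psi^{u_i}$ and $\varphi_i=\phi_i(u_i)$.

Write $N_{i,u}=N_i^{\psi^u,\phi_i(u)}$. By Lemma C.1(a,c), at any $\theta$ at most $180$ indices $u$ contribute to each term of the ridge. So there is an absolute constant $c_1$ such that, for all signs $\xi_u$, the function $c_1r\sum_u\xi_uN_{i,u}$ and its first two derivatives have norm at most $1/2$.

The objectives are $J_0\in\mathbb R$ and $X_j,K_j\in\mathbb R^2$ for $j\in[k]$. A *report for link $j$* is an action $a\in(\mathbb R/2\pi\mathbb Z)^{k'}$ taken in a state that names $j$. The policy $\pi_\theta$ reports $\sqrt{k'}y_j+W$. An episode has four stages.

1. **Position.** The state shows a uniformly random one of the $2k$ coordinates of $X$. If it belongs to $X_j$, the policy plays a sign whose mean is that coordinate of $2kb\,\mathbf e(\sqrt k\,x_{0,j}/r)$. The sign is paid to that objective.
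2. **Bonus.** The state names a uniform link $j$. A report $a$ earns $\lambda\Gamma T\,V(a-\varphi_j)$ in $J_0$.
3. **Search.** The environment runs the binary search. To test $j$, it asks for a report $a$ and passes it with probability $D(a-\varphi_j)$. If the search ends at $T+1$, the episode ends.
4. **Visit.** Otherwise the search ends at some $i\le T$, and we say that link $i$ is *visited*. The state shows $i$ and two groups of independent signs:
   - $2k$ signs with mean vectors $\lambda r\,\mathbf e(\psi_{i,j})$ for $j\in[k]$, which are paid to the $K_j$;
   - signs $\xi_1,\dots,\xi_U$, where $\xi_{u_i}$ has mean $\delta=2\lambda/(c_1r)$ and the others are fair.

   The policy then plays a sign with mean $c_1r\sum_u\xi_uN_{i,u}(\theta)$. Half of it is paid to $J_0$.

The horizon is $h+3$, and all returns lie in $[-1,1]$. The policy class does not depend on the secrets. The first two derivatives of its log-densities have norm at most $\kappa$. The expected returns are
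$$X_j=b\,\mathbf e(\sqrt k\,x_{0,j}/r),\qquad K_j=\lambda r\sum_{i\le T}\omega_i\,\mathbf e(\psi_{i,j}),\qquad J_0=\lambda\Gamma\sum_j\bar V_j+\lambda\sum_{i\le T}\omega_iN_{i,u_i}.$$

Let $\mathrm{Hub}(z)$ equal $\|z\|^2/2$ for $\|z\|\le2$ and $2\|z\|-2$ otherwise. Take
$$f=\frac1{24}\Big(J_0-\frac bk\sum_j\mathrm{Hub}\big((X_j-K_j)/b\big)\Big).$$
To make $f$ nondecreasing, include the negatives of $X$ and $K$ as further objectives. Add $1/(12k)$ times the sum of all these $8k$ coordinates to $f$. This leaves $F$ unchanged. Unused objectives are zero. The resulting $f$ is concave and satisfies Assumption 3 with smoothness $1/b\le M^{5/2}$.

Since $\|K_j\|\le\lambda r\le b$, only the quadratic part of $\mathrm{Hub}$ is used. Expanding the square gives $F=\text{const}+\lambda\mathcal F/24$, with $\mathcal F$ as in (3) and
$$\mathcal R=-\frac1{2bk\lambda}\sum_j\|K_j\|^2 .$$
Here $|\mathcal R|\le2\lambda k^2\le1$ and $|\partial\mathcal R/\partial p_j|\le8\lambda k^2\le2$. The oscillation of $F$ is at most $\Delta$.

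Finally, replace $\pi_\theta$ by $\pi_{\theta/\kappa}$, so that $G=S=1$. By Markov's inequality, a successful algorithm outputs a point with $\|\nabla\mathcal F\|\le48\kappa\varepsilon/\lambda=1/100$ with probability at least $1/2$. By Lemma C.2, $v_T$ is live at such a point.

### D.3 End of Proof

Draw all secrets and table entries independently and uniformly. The algorithm is given the tables. Treat the vector $\sqrt{k'}y_T$ of its output as one last report for link $T$. Say that link $i$ is *hit* when a report $a$ for $i$ makes $a-\varphi_i$ live. A successful algorithm hits $T$ with probability at least $1/2$.

Let $n=\lfloor c\sqrt k/\lambda^2\rfloor$, and suppose $N<(n+1)T$. In particular $N\le\varepsilon^{-4}$. Let $E_i$ be the event that link $i$ is hit at a time when it has been visited at most $n$ times. We show that $\mathbb P(E_i)\le1/(4T)$.

**The visits reveal little.** Draw in advance the signs $Z$ shown in the first $n$ visits to $i$. Let $\mathbb E_0$ denote expectation under fair signs. Let $\mathcal L_u$ be the likelihood ratio of $Z$ given $u_i=u$ with respect to fair signs. Both $k\lambda^2r^2$ and $\delta^2$ are $O(\sqrt k\lambda^2)$, so
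$$\mathbb E_0\mathcal L_u^2\le\exp\big(n(k\lambda^2r^2+\delta^2)\big)\le e^{k/60}.$$

**The short key stays almost uniform.** We follow the proof of the leftover hash lemma (Impagliazzo, Levin, and Luby 1989). Compare the law of $(\phi_i,Z,\varphi_i)$ with the law in which $\varphi_i$ is replaced by an independent uniform key. Their total variation distance is
$$\frac12\sum_{\varphi}\mathbb E_{\phi_i}\mathbb E_0\Big|\frac1U\sum_u\mathcal L_u\big(\mathbf 1\{\phi_i(u)=\varphi\}-16^{-k'}\big)\Big|\le\frac12\sqrt{\frac{16^{k'}e^{k/60}}U}\le4^{k'}e^{-k/120}.$$
The first inequality uses Cauchy–Schwarz and the independence of the table entries.

**Guessing fails.** Consider a modified run in which reports for $i$ earn nothing and never pass. Stop it just before the $(n+1)$-st visit to $i$. This run is a function of $(\phi_i,Z)$ and of variables independent of $(\phi_i,u_i,Z)$. By Lemma C.1(a), it agrees with the true run until link $i$ is first hit or the run stops. It makes at most $2N+1$ reports for $i$. Lemma C.1(b) now gives
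$$\mathbb P(E_i)\le2(2N+1)e^{-k'/15}+4^{k'}e^{-k/120}\le\frac\varepsilon4\le\frac1{4T}.$$
Here we first choose $C_1$ large, and then the constant in the condition $M\ge C\ell$.

With positive probability, then, link $T$ is hit and no $E_i$ occurs. On this event, every link that is hit has been visited more than $n$ times. A visit to $i\ge2$ requires a passed test of $i-1$, and hence a hit of $i-1$. By downward induction, all $T$ links are visited more than $n$ times.

Each episode contains at most one visit, which contradicts $N<(n+1)T$. Therefore
$$N\ge(n+1)T\ge c\sqrt M\Delta/\lambda^3,\qquad\lambda=O(\ell^3\varepsilon).$$
Together with D.1, this proves Theorem 2. □

## E Proof of Theorem 3

Take $k=k'=\lceil C_1\ell\rceil$, $\kappa=k/\rho^2$, $b=1/(4k^2)$ and $\lambda=200C_2k^4\kappa\varepsilon=O(\ell^7\varepsilon)$. Choose $T$ as in D.2. Let $1/r$ be the largest power of two not exceeding $\min\{\beta,c/\lambda\}$. The hypotheses give $T\ge1$ and $1/r\ge\max\{1,c\beta/\ell^7\}$.

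Let the keys $\psi_i=\varphi_i$ be uniform in $\mathbb A^k$, independently over $i$. Change the instance of D.2 in three ways.

- In stage 1, use $\sqrt k\,x_{0,j}$ in place of $\sqrt k\,x_{0,j}/r$. Then $X_j=b\,\mathbf e(\sqrt k\,x_{0,j})$.
- In stage 4, omit the signs $\xi_u$. The policy plays a sign with mean $2\lambda N_i^{\varphi_i,\varphi_i}$. This function and its first two derivatives are $O(\lambda/r)\le1/2$. The black-box policy now depends on the keys.
- Use the scalarization $f=(C_2k^4)^{-1}\big(J_0+\frac1k\sum_jf_r(X_j/b,K_j)\big)$, with $f_r$ from D.1. For large $C_2$ it satisfies Assumption 3.

Then $F=\lambda\mathcal F/(C_2k^4)$ with $\mathcal R=0$. After rescaling by $\kappa$, Lemma C.2 shows that a successful algorithm hits $T$ with probability at least $1/2$.

Count a query as a further hit of $i$ if it makes some $\sqrt k\,x_l/r_l-\varphi_i$ live. At every other query, the ridge of link $i$ vanishes with its derivatives. Let $n=\lfloor1/(30\lambda^2r^2)\rfloor$, and suppose $N<(n+1)T$. In particular $N\le\varepsilon^{-5}$.

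Define $E_i$, $Z$ and the modified run as in D.3, and also set the ridge of link $i$ to zero in that run. The modified run depends on $\varphi_i$ only through $Z$. By Lemma C.1(b), the fraction of keys it would hit is always at most
$$p=2\big(2N+1+(m+1)Q\big)e^{-k/15}.$$
The likelihood ratio of $Z$ has second moment at most $e^{nk\lambda^2r^2}\le e^{k/30}$. By Cauchy–Schwarz, $\mathbb P(E_i)\le\sqrt{pe^{k/30}}\le1/(4T)$ for large $C_1$. The last argument of D.3 gives
$$N\ge(n+1)T\ge\frac{c\Delta}{\lambda^3r^2}\ge\frac{c\,\beta^2\Delta}{\ell^C\varepsilon^3}.$$

For the coordinate scaling, repeat each of the $4k+1$ objectives $t=\lfloor M/(4k+1)\rfloor$ times. Take $\beta=\sqrt t$, and apply $tf$ to the averages of the copies. Every partial derivative of the new scalarization is at most $1$ in absolute value. Each is $1$-Lipschitz in $\ell_2$, because an average of $t$ coordinates is $t^{-1/2}$-Lipschitz.

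Accuracy $\varepsilon$ and gap $\Delta$ for the new problem correspond to $\varepsilon/t$ and $\Delta/t$ for $f$. With $\ell=\log_2(QM/\varepsilon)$, the lower bound becomes $c\,t^3\Delta/(\ell^C\varepsilon^3)$. Since $t=\Theta(M/\ell)$, this is the stated rate. □
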